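\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand\cG{{\cal G}}
\newcommand\cD{{\cal D}}
\newcommand\cN{{\cal N}}
\newcommand\cT{{\cal T}}
\newcommand\cH{{\cal H}}
\newcommand\bbr{{\mathbb R}}
\newcommand\E{{\bf E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{Improved estimation under an unknown stationary noise begins in dimension five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector $\theta\in\bbr^p$ is observed once in a stationary Gaussian
noise. Nothing is known about the noise covariance except a lower
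bound for its eigenvalues. We prove that the least squares estimate
can be improved in quadratic risk, for all $\theta$ and all such noises
at once, if and only if $p\ge5$. For $p\le4$ it is admissible already
under a first order autoregression with an unknown coefficient. For
$p\ge5$ we give an explicit improved estimate, which remains valid for
conditionally Gaussian noise. Its risk bound is that of James and
Stein with $p-2$ replaced by $p-O(\ln^2p)$. The estimate uses two
different families of linear filters, and its correction term is not a
gradient. We show that no gradient correction can give such an
improvement in any dimension.
\end{abstract}

\vspace*{5mm}\noindent{\bf Keywords} Improved estimates $\cdot$
Conditionally Gaussian regression $\cdot$ Stationary noise $\cdot$
Autoregressive noise $\cdot$ Admissibility $\cdot$ Quadratic risk

\vspace*{5mm}\noindent{\bf Mathematics Subject Classification (2020)}
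62C15 - 62H12 - 62M10

\section{Introduction}\label{sec:1}

The usual estimate of a Gaussian mean in white noise is admissible in
dimensions one and two and can be improved in all higher dimensions
(Stein 1956; James and Stein 1961). For a known covariance matrix $D$,
spherically symmetric improvements exist exactly when
$\tr D>2\lambda_{\max}(D)$ (Bock 1975), and this restriction disappears
if the shrinkage involves matrices adapted to $D$ (Berger 1976). An
unknown $D$ is usually handled by means of an independent Wishart
matrix (Berger et al.\ 1977; Gleser 1979).

Several papers deal with serial dependence. Oman (1982) examined a
trace condition for shrinkage towards a subspace under patterned
covariances, first order autocovariance among them. Chaturvedi and Wan
(2000) gave a sufficient condition for improving on feasible generalized
least squares, with an application to autoregressive errors. Taniguchi
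and Hirukawa (2005) gave a spectral condition for improving on the
sample mean of a vector stationary process. The empirical Bayes method
of Han and Zhang (2026) allows general correlations, with a regret bound
governed by the largest eigenvalue of the correlation matrix. As for
families of matrices, Brown (1975) studied improvement under several
losses at once, and Eldan et al.\ (2018) proved that any $p-1$ positive
definite matrices of order $p\ge3$ satisfy the trace condition after a
common linear change of variables.

Our starting point is the regression of Pchelintsev (2011),
\begin{equation}\label{model}
Y=\theta+\xi,\qquad Law(\xi|\cG)=\cN_p(0,\cD(\cG)),
\end{equation}
in which $\cG$ is a $\sigma$-algebra, the covariance $\cD(\cG)$ is
unknown, and only $Y$ is observed. He proved that $(1-c/\|Y\|)Y$
improves on the least squares estimate (LSE) $\hat\theta=Y$ over a
compact set $\Theta$. The constant $c$ depends on $\Theta$ and on lower
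and upper bounds for the spectrum of $\cD(\cG)$; see also Konev et al.\
(2014). One of his examples is an autoregressive noise whose coefficient
satisfies $|a|\le\alpha<1$, treated for $p>(1-\alpha)^{-2}$.

This example suggests the following question. Suppose that we drop the
bound on $\theta$, the upper bound on the spectrum and the
autoregressive form of the noise, and retain only its stationarity.
Can the LSE still be improved, and from which dimension?

One might expect that it never can. The covariance has $p$ free
parameters, and the single observation from which they might be
estimated has an arbitrary mean. Moreover, the ratio
$\tr D/\lambda_{\max}(D)$ can be arbitrarily close to one.
Nevertheless, \emph{improvement is possible if and only if $p\ge5$}
(Corollary \ref{Co:five}). To our knowledge, no estimate dominating the
LSE over this class was previously known in any dimension.

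The reason is that a stationary noise is a superposition of harmonics.
A harmonic of frequency $0$ or $\pi$ occupies a line, and these two
lines account for the increase from three to five. Every other harmonic
occupies a plane, which is the borderline case of the trace condition.
We construct two families of filters whose cross-covariance has only
double eigenvalues, whatever the spectrum of the noise. This handles
all the planes at once.

Section \ref{sec:2} contains the estimate and its risk bound (Theorem
\ref{Th:main}). Section \ref{sec:3} treats the autoregression and
proves admissibility for $p\le4$ (Theorem \ref{Th:ar}). In Section
\ref{sec:4} we show that an improving correction cannot be a gradient
(Theorem \ref{Th:grad}). Three auxiliary lemmas are proved in the
Appendix.

\section{Improved estimation in a conditionally stationary regression}\label{sec:2}

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or the
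operator norm. Let $\cT$ be the cone of nonnegative definite Toeplitz
matrices $D=(r_{|j-l|})_{1\le j,l\le p}$, and put
$$
\cT(\lambda_*)=\{D\in\cT:\ D\ge\lambda_*I\}.
$$
We impose two conditions on the model \eqref{model}.

\medskip
$({\bf C_1})$ {\sl For a known $\lambda_*>0$ one has
$\lambda_{\min}(\cD(\cG))\ge\lambda_*$ a.s.}

\medskip
$({\bf S})$ {\sl The matrix $\cD(\cG)$ belongs to $\cT$ a.s., and
$\E\tr\cD(\cG)<\infty$.}

\medskip\noindent
No bound for the last expectation is supposed to be known. We consider
estimates
\begin{equation}\label{est}
\theta^*=Y-\lambda_*\kappa\,\frac{G'FY}{\|FY\|^2},
\end{equation}
where $F$ and $G$ are matrices of the same size and $\kappa>0$, and we write
$$
\Delta(\theta)=\E_\theta\|\theta^*-\theta\|^2-\E_\theta\|Y-\theta\|^2 .
$$
Estimates with a linear numerator and a quadratic denominator are
classical (Berger 1976). The new element is the choice of $F$ and $G$.

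\begin{theorem}\label{Th:main}
Let $p\ge5$ and $J=\lceil\log_2p\rceil$. There are explicit $F$, $G$ and
$\kappa=\kappa_p$, depending only on $p$, with
\begin{equation}\label{kappa}
\kappa_p\ge\max\left\{\frac15,\ \ \frac{p-9}{2},\ \
p-12-8(J+1)\left\lceil\frac J9\right\rceil\right\},
\end{equation}
such that under $({\bf C_1})$ and $({\bf S})$ the estimate \eqref{est}
satisfies
\begin{equation}\label{bound}
\Delta(\theta)\le-\frac{\lambda_*^2\kappa^2}{\|\theta\|^2+\E\tr\cD(\cG)}
\qquad\mbox{for all }\theta\in\bbr^p .
\end{equation}
\end{theorem}

We call two $2k\times p$ matrices $F$, $G$ \emph{matched} if, for every
$D\in\cT$,
\begin{equation}\label{matched}
FDG'=\diag(\Sigma(D),\Sigma(D))
\end{equation}
with a symmetric nonnegative definite $k\times k$ matrix $\Sigma(D)$.

\begin{lemma}\label{Le:risk}
Let $F$, $G$ be matched, with $\|F\|\le1$, $\|G\|\le1$ and
$$
\kappa:=2\bigl(\tr\Sigma(I)-\lambda_{\max}(\Sigma(I))\bigr)>0 .
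$$
Then \eqref{bound} holds under $({\bf C_1})$ and $({\bf S})$.
\end{lemma}

\begin{proof}
For a vector field $g$ and a symmetric matrix $D$ put
$\dv_Dg=\sum_{j,l}D_{jl}\,\partial_jg_l$. Let $c=\lambda_*\kappa$,
$g(x)=-cG'Fx/\|Fx\|^2$ and $D\in\cT(\lambda_*)$. With $u=Fx$,
differentiation and \eqref{matched} give
$$
\dv_Dg(x)=-\frac{c}{\|u\|^2}\left(\tr FDG'-2\frac{u'FDG'u}{\|u\|^2}\right)
\le-2c\,\frac{\tr\Sigma(D)-\lambda_{\max}(\Sigma(D))}{\|u\|^2}.
$$
The last numerator is the sum of the $k-1$ smallest eigenvalues of
$\Sigma(D)$. Since $D-\lambda_*I\in\cT$, we have
\begin{equation}\label{order}
\Sigma(D)\ge\lambda_*\Sigma(I).
\end{equation}
Hence $\dv_Dg(x)\le-c^2\|Fx\|^{-2}$. Also
$\|g(x)\|^2\le c^2\|Fx\|^{-2}$.

The inequality $\kappa>0$ forces $F$ to have rank at least four. So
$\|Fx\|^{-2}$ is integrable under every nonsingular Gaussian law, and
$g$ is weakly differentiable with derivatives $O(\|Fx\|^{-2})$. The
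integration by parts of Stein (1981), applied conditionally on $\cG$,
yields
\begin{align*}
\E_\theta(\|\theta^*-\theta\|^2|\cG)-\tr\cD(\cG)
&=\E_\theta\bigl(\|g(Y)\|^2+2\dv_{\cD(\cG)}g(Y)\,|\,\cG\bigr)\\
&\le-c^2\,\E_\theta(\|FY\|^{-2}|\cG).
\end{align*}
Take expectations and use
$\E_\theta\|FY\|^{-2}\ge1/\E_\theta\|FY\|^2\ge1/\E_\theta\|Y\|^2$.
\end{proof}

To construct matched pairs, we use $2q+1\le p$ consecutive coordinates,
numbered $-q,\dots,q$, and fill the remaining columns with zeros. A row
$b=(b_{-q},\dots,b_q)$ is determined by its symbol
$\hat b(\omega)=\sum_jb_je^{ij\omega}$. By the Carath\'eodory--Toeplitz
theorem (Grenander and Szeg\H o 1958), each $D\in\cT$ has entries
$r_j=\int e^{ij\omega}\nu(d\omega)$ for a finite even measure $\nu\ge0$
on the circle. Thus, for two rows $b$ and $e$,
\begin{equation}\label{spectral}
bDe'=\int\hat b\,\overline{\hat e}\,d\nu .
\end{equation}
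For $D=I$ we take $\nu_0(d\omega)=d\omega/2\pi$.

\begin{lemma}\label{Le:filters}
Let $A,\tilde A,\phi_1,\dots,\phi_k$ be real even trigonometric
polynomials and let $B$ be a real odd one, with
$$
A\tilde A=B^2 .
$$
Assume that all $A\phi_l$, $\tilde A\phi_l$, $B\phi_l$ have degree at most
$q$. Define the rows of $F$ and $G$ by the symbols
\begin{align*}
F:&\quad A\phi_1,\dots,A\phi_k,\ iB\phi_1,\dots,iB\phi_k,\\
G:&\quad \tilde A\phi_1,\dots,\tilde A\phi_k,\ iB\phi_1,\dots,iB\phi_k .
\end{align*}
Then $F$ and $G$ are real and matched, and
$\Sigma(D)=\int B^2\phi\phi'\,d\nu$, where $\phi=(\phi_1,\dots,\phi_k)'$.
\end{lemma}

\begin{proof}
Real even and purely imaginary odd symbols have real coefficients.
By \eqref{spectral}, the off-diagonal blocks of $FDG'$ are integrals of
odd functions and vanish. The diagonal blocks are
$\int A\tilde A\phi\phi'd\nu$ and $\int B^2\phi\phi'd\nu$, and they coincide.
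\end{proof}

For large $p$ we need $A$, $\tilde A$ and $|B|$ to be nearly equal at
most frequencies. The next lemma, a version of the rational
approximation of Newman (1964), provides this. It is proved in the
Appendix.

\begin{lemma}\label{Le:newman}
Let $L=2(J+1)\lceil J/9\rceil$. There are real trigonometric polynomials
$M$ (even) and $N$ (odd) of degree at most $L$ such that $M>0$,
$|N|\le M$ and $\int(1-N^2/M^2)\,d\nu_0\le5/p$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Th:main}]
By Lemma \ref{Le:risk}, it suffices to give a suitable pair for each
positive term in \eqref{kappa}.

For the first term take $q=2$, $A=2+2\cos\omega$,
$\tilde A=2-2\cos\omega$, $B=2\sin\omega$ and $\phi=(1,2\cos\omega)'$.
Lemma \ref{Le:filters} produces
\begin{equation}\label{five}
F_0=\begin{pmatrix}0&1&2&1&0\\1&2&2&2&1\\0&-1&0&1&0\\-1&0&0&0&1\end{pmatrix},
\quad
G_0=\begin{pmatrix}0&-1&2&-1&0\\-1&2&-2&2&-1\\0&-1&0&1&0\\-1&0&0&0&1\end{pmatrix},
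\end{equation}
for which the repeated block is
$$
\Sigma_0(D)=2\begin{pmatrix}r_0-r_2&r_1-r_3\\ r_1-r_3&r_0-r_4\end{pmatrix}.
$$
The matrices $F_0F_0'$ and $G_0G_0'$ are block diagonal with blocks
$\left(\begin{smallmatrix}6&\pm8\\ \pm8&14\end{smallmatrix}\right)$ and
$2I_2$, so their norms equal $10+\sqrt{80}<20$. The pair
$F=F_0/\sqrt{20}$, $G=G_0/\sqrt{20}$ has $\Sigma(I)=I_2/10$ and
$\kappa=1/5$.

For the other two terms let $q=\lfloor(p-1)/2\rfloor$, so that
$2q\ge p-2$. Suppose that $M>0$ is even, $N$ is odd, both have degree at
most $L$, and $s=N/M$ satisfies $|s|\le1$. Put
$$
A=M^2,\qquad\tilde A=N^2,\qquad B=MN,\qquad k=q+1-2L .
$$
Let $\phi_1,\dots,\phi_k$ result from orthonormalizing
$1,\cos\omega,\dots,\cos(k-1)\omega$ with respect to $M^4d\nu_0$. The
matrices $\Gamma_j=\int s^jM^4\phi\phi'd\nu_0$ satisfy
$0\le\Gamma_4\le\Gamma_2\le\Gamma_0=I$, and
$$
FF'=\diag(I,\Gamma_2),\qquad GG'=\diag(\Gamma_4,\Gamma_2),\qquad
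\Sigma(I)=\Gamma_2 .
$$
Therefore $\|F\|\le1$, $\|G\|\le1$ and $\kappa\ge2\tr\Gamma_2-2$.

If $p\ge10$, choose $M=1$, $N=\sin\omega$, $L=1$. The $\phi_l$ are then
$1,\sqrt2\cos\omega,\dots$, and $\tr\Gamma_2=k/2-1/4$ with $k=q-1$. This
gives $\kappa\ge q-7/2\ge(p-9)/2$.

Finally, take $M$, $N$, $L$ from Lemma \ref{Le:newman}. The third term
in \eqref{kappa} equals $p-12-4L$, and $k$ is positive whenever this
term is. The first $k$ rows of $F$ are orthonormal, so Bessel's
inequality for the vector $(e^{ij\omega})_{|j|\le q}$ gives
$M^4\|\phi\|^2\le p$ at every $\omega$. Hence
$$
\tr\Gamma_2=k-\int(1-s^2)M^4\|\phi\|^2d\nu_0\ge k-5,
$$
and $\kappa\ge2k-12\ge p-12-4L$.
\end{proof}

Since $\kappa_p\ge p-O(\ln^2p)$, inequality \eqref{bound} has the
following consequence.

\begin{corollary}\label{Co:pinsker}
If the noise is white, $\cD(\cG)=\lambda_*I$, then the estimate of
Theorem \ref{Th:main} satisfies, for all $b\ge0$,
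$$
\sup_{\|\theta\|^2\le bp}\E_\theta\|\theta^*-\theta\|^2
\le\frac{b\lambda_*}{b+\lambda_*}\,p+C\lambda_*\ln^2p,
$$
where $C$ is an absolute constant.
\end{corollary}

For $b>0$ the first term is the asymptotic minimax risk on this ball
when the noise is known to be white (Pinsker 1980). So protection
against all stationary noises costs nothing to first order.

\begin{remark}
If $\|\theta\|\le d$ and $\E\lambda_{\max}(\cD(\cG))\le a^*$, with $d$
and $a^*$ known, Theorem 2.1 of Pchelintsev (2011) guarantees the gain
$[(p-1)\lambda_*\gamma_p]^2$. Here
$\gamma_p=\E(d+\sqrt{a^*}\|Z\|)^{-1}$ and $Z\sim\cN_p(0,I)$. The function
$w\mapsto w/(d^2w+a^*)$ is concave and $\E\|Z\|^{-2}=1/(p-2)$, so
$$
\gamma_p^2\le\E\frac1{d^2+a^*\|Z\|^2}\le\frac1{d^2+(p-2)a^*}.
$$
The gain in \eqref{bound} is at least
$\lambda_*^2\kappa_p^2/(d^2+pa^*)$. Under $({\bf S})$, one estimate
therefore achieves that guarantee up to a factor $1-O(p^{-1}\ln^2p)$ for
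all $d$ and $a^*$ simultaneously. His theorem, on the other hand, does
not require stationarity, and his continuous time model with pulse noise
is not covered by $({\bf S})$.
\end{remark}

\begin{remark}
A logarithmic loss cannot be avoided within Lemma \ref{Le:risk}. The
matrix $D_\omega=(\cos(j-l)\omega)\in\cT$ has rank at most two, and its
two largest eigenvalues are $(p\pm|\sin p\omega/\sin\omega|)/2$. By
\eqref{matched}, $\tr\Sigma(D_\omega)$ is the second singular value of
$FD_\omega G'$, so it is at most the smaller of these numbers.
Integrating with respect to $\nu_0$ gives
$\kappa\le2\tr\Sigma(I)\le p-4\pi^{-2}\ln p+O(1)$. We have not determined
the exact order of the loss.
\end{remark}

\section{The critical dimension in an autoregression}\label{sec:3}

From now on the covariance is nonrandom. Any estimate can be written as
$Y+g(Y)$ with a measurable $g$. For $Y\sim\cN_p(\theta,D)$ put
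$$
\Delta_g(\theta,D)=\E\|Y+g(Y)-\theta\|^2-\tr D .
$$
The LSE is \emph{inadmissible over a class} of matrices if some $g$ has
$\Delta_g(\theta,D)\le0$ for all $\theta\in\bbr^p$ and all $D$ in the
class, with strict inequality somewhere.

The stationary solution of $\xi_j=a\xi_{j-1}+\varepsilon_j$, with
independent standard Gaussian $\varepsilon_j$, has the covariance
$$
D(a)=\left(\frac{a^{|j-l|}}{1-a^2}\right)_{1\le j,l\le p},\qquad |a|<1 .
$$
Its spectral density with respect to $\nu_0$ is $|1-ae^{i\omega}|^{-2}$,
whence
\begin{equation}\label{arbounds}
(1+|a|)^{-2}I\le D(a)\le(1-|a|)^{-2}I .
\end{equation}

\begin{theorem}\label{Th:ar}
The LSE is inadmissible over $\{D(a):|a|<1\}$ if and only if $p\ge5$.
If $p\le4$ and $\Delta_g(\theta,D(a))\le0$ for all $\theta\in\bbr^p$ and
$|a|<1$, then $g=0$ almost everywhere.
\end{theorem}

The proof uses two lemmas, both established in the Appendix. For a
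matrix $C\ge0$, let $P_C$ denote convolution with $\cN_p(0,C)$. The first
lemma turns risk inequalities for different covariances into
differential inequalities for one smooth field.

\begin{lemma}\label{Le:smooth}
Let $D>0$ and $\Delta_g(\theta,D)\le0$ for all $\theta$. Then
$P_D\|g\|^2\le4\tr D$. For every $C\ge D$, the field $P_Cg$ is smooth and
bounded together with each of its derivatives, and
$$
\|P_Cg\|^2\le P_C\|g\|^2\le-2\dv_DP_Cg .
$$
\end{lemma}

The second lemma allows us to integrate out, against a probability
density, a direction in which the variance can be arbitrarily large.

\begin{lemma}\label{Le:line}
For each $T>0$ there is a strictly positive probability density $\rho$
on $\bbr$ with the following property. Let $H$, its derivative $\dot H$
and a function $f\ge0$ be bounded and continuous on $\bbr$. If
$\tau P_\tau\dot H\le P_\tau f$ for all $\tau\ge T$, and
\begin{equation}\label{ends}
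\lim_{v\to\infty}\int_{\bbr}H(t)\,\frac tv\,e^{-t^2/(2v)}dt=0,
\end{equation}
then $-\int\rho\dot H\,dt\le T^{-1}\int\rho f\,dt$.
\end{lemma}

We also use the cutoff inequality behind the classical admissibility
proofs (Blyth 1951; Brown 1971). If a smooth field $w$ satisfies
$\|w\|^2\le f\le-c\dv w$ with $c>0$, then
\begin{equation}\label{cutoff}
\int\eta^2f\le4c^2\int\|\nabla\eta\|^2
\end{equation}
for every compactly supported Lipschitz function $\eta$. Indeed,
$\int\eta^2f\le2c\int\eta\,w'\nabla\eta$, and the Cauchy--Schwarz
inequality applies.

\begin{proof}[Proof of Theorem \ref{Th:ar}]
For $p\ge5$, use \eqref{arbounds} and Theorem \ref{Th:main} with
$\lambda_*=1/4$. For $p<4$, the field $(g(y_1,\dots,y_p),0)$ on $\bbr^4$
has the same risk difference as $g$. So we may assume that $p=4$ and
$\Delta_g(\cdot,D(a))\le0$ for all $|a|<1$.

\smallskip\noindent\emph{Step 1. Differential inequalities.}
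We write points $x$ and vector fields in the orthonormal basis
\begin{gather*}
u_1=\tfrac12(1,1,1,1)',\qquad u_2=\tfrac12(1,-1,1,-1)',\\
u_3=\tfrac1{\sqrt2}(1,0,-1,0)',\qquad u_4=\tfrac1{\sqrt2}(0,1,0,-1)' .
\end{gather*}
Entries of matrices still refer to the original basis. Let $D_0$ be the
sum of the four matrices $D(\pm1/4)$, $D(\pm1/2)$. Its entries satisfy
$r_1=r_3=0$ and $r_0>r_2>0$. Hence $u_1,u_2$ are eigenvectors of $D_0$
with eigenvalue $b_+=r_0+r_2$, and $u_3,u_4$ are eigenvectors with
eigenvalue $b_-=r_0-r_2>0$. For a field $h$ put
\begin{equation}\label{nh}
n_h=-\dv_{D_0}h=-b_+(\partial_1h_1+\partial_2h_2)
-b_-(\partial_3h_3+\partial_4h_4).
\end{equation}

Let $h=P_{5I}g$. By \eqref{arbounds}, Lemma \ref{Le:smooth} applies with
$C=5I$ to each of the four matrices. So each of the four summands
$-\dv_{D(a)}h$ of $n_h$ is nonnegative, and
\begin{equation}\label{first}
\|h\|^2\le P_{5I}\|g\|^2\le n_h .
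\end{equation}
By the Vandermonde determinant, the four matrices form a basis of the
symmetric Toeplitz matrices of order four. There is therefore an
absolute constant $C_0$ such that $|\dv_Kh|\le C_0n_h$ for every
symmetric Toeplitz $K$ with $\|K\|\le5$.

Given $\tau\ge4$, choose $a\in[0,1)$ with $\tau=4/(1-a^2)$. Then
$$
D(a)=\tau u_1u_1'+K_1,\qquad D(-a)=\tau u_2u_2'+K_2 .
$$
The matrices $K_i$ are Toeplitz with zero diagonal, and their entries are
at most $(1-a^3)/(1-a^2)\le3/2$ in absolute value. Thus $\|K_i\|\le5$.
Write $P^i_\tau=P_{\tau u_iu_i'}$. Lemma \ref{Le:smooth} with
$C=5I+\tau u_iu_i'$ gives
$P^i_\tau(\tau\partial_ih_i+\dv_{K_i}h)\le0$. Consequently
\begin{equation}\label{system}
\|h\|^2\le n_h,\qquad
\tau P^i_\tau\partial_ih_i\le C_0P^i_\tau n_h\quad(i=1,2;\ \tau\ge4).
\end{equation}

Let $\cH$ be the set of all smooth fields on $\bbr^4$ that are bounded
together with each derivative and satisfy \eqref{system}. We will show
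that $\cH=\{0\}$. By \eqref{first}, this implies $g=0$ a.e.

\smallskip\noindent\emph{Step 2. Reduction to the plane.}
For $h\in\cH$ and $i=1,2$ define
$$
h^{\pm}_{i,v}(x)=\int_0^\infty h(x\pm tu_i)\,\psi_v(t)\,dt,\qquad
\psi_v(t)=\frac tv\,e^{-t^2/(2v)} .
$$
We claim that $h=0$ provided that
\begin{equation}\label{noflux}
h^+_{i,v}-h^-_{i,v}\to0\quad\mbox{pointwise as }v\to\infty,\qquad i=1,2 .
\end{equation}
Take $\rho$ from Lemma \ref{Le:line} with $T=\max(4,4b_+C_0)$. Let a bar
denote integration against $\rho(x_1)\rho(x_2)\,dx_1dx_2$. Apply the
lemma on each line parallel to $u_i$, with $H=h_i$ and $f=C_0n_h$. This
gives $-b_+\overline{\partial_ih_i}\le\bar n_h/4$ for $i=1,2$. By
\eqref{nh} and Jensen's inequality, the planar field
$w=(\bar h_3,\bar h_4)$ satisfies
$$
\|w\|^2\le\bar n_h\le-2b_-\dv w .
$$
Use \eqref{cutoff} with $\eta(y)=\min\{1,(2-\ln\|y\|/\ln R)_+\}$,
$y\in\bbr^2$. This function equals one for $\|y\|\le R$, and
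$\int\|\nabla\eta\|^2=2\pi/\ln R$. Letting $R\to\infty$, we find that
$\bar n_h=0$. Since $\rho>0$, it follows that $n_h=0$ and $h=0$.

\smallskip\noindent\emph{Step 3. Behaviour at infinity.}
We prove that every $h\in\cH$ vanishes, by induction on the number of
variables among $x_1,x_2$ on which it depends. If $h$ does not depend on
$x_i$, then \eqref{noflux} is trivial for that $i$. In particular, Step 2
starts the induction.

Suppose that $h$ depends on $x_i$. Since $\psi_v$ is a probability
density on $(0,\infty)$, the fields $h^\pm_{i,v}$ belong to $\cH$, and
each of their derivatives is bounded uniformly in $v$. By the
Arzel\`a--Ascoli theorem, every sequence $v\to\infty$ has a subsequence
along which they converge locally uniformly with all derivatives. The
limits belong to $\cH$ by dominated convergence. Integration by parts
gives
$$
\|\partial_ih^\pm_{i,v}\|\le\sup\|h\|\int_0^\infty|\dot\psi_v|\,dt
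\le2v^{-1/2}\sup\|h\| .
$$
So the limits depend neither on $x_i$ nor on any variable absent from
$h$. They vanish by the induction hypothesis. Hence \eqref{noflux}
holds, and Step 2 gives $h=0$.
\end{proof}

The class $\cT(\lambda_*)$ contains all the matrices $4\lambda_*D(a)$.
After a change of scale, Theorems \ref{Th:main} and \ref{Th:ar} answer
the question of Section \ref{sec:1}.

\begin{corollary}\label{Co:five}
For every $\lambda_*>0$, the LSE is inadmissible over $\cT(\lambda_*)$ if
and only if $p\ge5$.
\end{corollary}

Some lower bound for the noise is necessary. If
$\Delta_g(\cdot,\sigma^2I)\le0$ for all $\sigma>0$, then
$P_{\sigma^2I}\|g\|^2\le4p\sigma^2$ by Lemma \ref{Le:smooth}, so $g=0$
a.e. However, a lower bound for the innovation variance is enough. In
particular, one estimate serves for autoregressions of all orders.

\begin{proposition}\label{Pr:innov}
Let $p\ge5$, and let $F_0$, $G_0$ be the matrices \eqref{five}, completed
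by zero columns. Let $\xi$ be a segment of a centred stationary Gaussian
sequence whose one-step prediction error has variance at least one. Then
$$
\theta^*=Y-\frac{G_0'F_0Y}{50\,\|F_0Y\|^2}
$$
has strictly smaller risk than the LSE at every $\theta\in\bbr^p$.
\end{proposition}

\begin{proof}
This is \eqref{est} with $\kappa=1/5$ and $\lambda_*=1/10$. The
covariance $D$ is nonsingular. Apart from nonsingularity, the proof of
Lemma \ref{Le:risk} used $({\bf C_1})$ only through \eqref{order}. So it
suffices to check that $\Sigma_0(D)\ge I_2/5$.

Let $\nu$ be the spectral measure of the sequence and let $f$ be the
$\nu_0$-density of its absolutely continuous part. By the
Kolmogorov--Szeg\H o formula, the prediction error variance equals
$\exp\int\ln f\,d\nu_0$. For $\beta\in\bbr^2\setminus\{0\}$ put
$S(z)=(z^2-1)(\beta_2z^2+\beta_1z+\beta_2)$. By Jensen's inequality,
$$
\beta'\Sigma_0(D)\beta=\int|S(e^{i\omega})|^2d\nu\ge\mathsf M^2,\qquad
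\mathsf M=\exp\int\ln|S(e^{i\omega})|\,d\nu_0 .
$$
The number $\mathsf M$ is the modulus of the leading coefficient of $S$
times the product of $\max(1,|z|)$ over its roots. Hence
$|\beta_2|\le\mathsf M$ and $|\beta_1|\le2\mathsf M$, so that
$\mathsf M^2\ge\|\beta\|^2/5$.
\end{proof}

\section{On improved estimation by gradient corrections}\label{sec:4}

We say that $g$ is a \emph{gradient} if $\partial_jg_l=\partial_lg_j$ for
all $j,l$ in the sense of distributions. Most shrinkage estimates have
such a correction term. Examples are the spherically symmetric
estimates, including $(1-c/\|Y\|)Y$, radial shrinkage towards a subspace,
thresholding in an orthonormal basis, least squares with a convex
penalty, and the estimates $Y+\lambda_*\nabla\ln m(Y)$ of Stein (1981).
None of them can replace \eqref{est}.

\begin{theorem}\label{Th:grad}
Let $p\ge1$. If $g$ is a gradient and $\Delta_g(\theta,D)\le0$ for all
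$\theta\in\bbr^p$ and $D\in\cT(\lambda_*)$, then $g=0$ almost everywhere.
\end{theorem}

\begin{proof}
We may take $\lambda_*=1$. By Lemma \ref{Le:smooth}, $P_Ig=\nabla V$ for a
smooth Lipschitz function $V$, and
\begin{equation}\label{super}
\|\nabla V\|^2\le P_I\|g\|^2\le-2\tr\nabla^2V,\qquad
\tr(D\nabla^2P_{D-I}V)\le0\quad(D\in\cT(1)).
\end{equation}
If $V$ is constant, then $g=0$ a.e. Suppose that it is not. We first
remove the convolution $P_{D-I}$ by passing to large scales.

Let $U_R=\{\|x\|<R\}$, let $m_R$ be the mean of $V$ over $U_R$, and let
$\Omega(R)$ be the mean of $|V-m_R|$ over $U_R$. By \eqref{cutoff}, the
mean of $\|\nabla V\|^2$ over $U_R$ is $O(R^{-2})$. The Poincar\'e
inequality then shows that $\Omega$ is bounded. It is also continuous,
and positive for large $R$. For each large integer $k$, choose $R_k$
maximizing $\Omega(R)/\sqrt R$ on $[k,\infty)$, and put
$$
V_k(x)=\frac{V(R_kx)-m_{R_k}}{\Omega(R_k)} .
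$$
Over $U_1$, the function $V_k$ has mean zero and $|V_k|$ has mean one.
For $r\ge1$, the mean oscillation of $V_k$ over $U_r$ is
$\Omega(rR_k)/\Omega(R_k)\le\sqrt r$. Comparing the means over balls with
successively doubled radii, we obtain
\begin{equation}\label{growth}
\int_{U_r}|V_k|\,dx\le Cr^{p+1/2},\qquad r\ge1,
\end{equation}
with $C$ independent of $k$.

The $V_k$ are superharmonic by \eqref{super}. A sequence of superharmonic
functions bounded in $L^1_{loc}$ has a subsequence converging in
$L^1_{loc}$ (see H\"ormander 1990, Theorem 4.1.9). The limit $W$ satisfies
\eqref{growth}, and it is not constant because of the normalization on
$U_1$. For $D\in\cT(1)$ and a smooth compactly supported $\eta\ge0$,
\eqref{super} gives
$$
\int V_k\;P_{(D-I)/R_k^2}\bigl[\tr(D\nabla^2\eta)\bigr]\,dx\le0 .
$$
The second factor converges uniformly to $\tr(D\nabla^2\eta)$ and is
bounded in absolute value by a fixed multiple of $e^{-\|x\|}$. By
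\eqref{growth} we may pass to the limit. By homogeneity and continuity
in $D$, we conclude that
\begin{equation}\label{allD}
\tr(D\nabla^2W)\le0\qquad\mbox{for all }D\in\cT
\end{equation}
in the sense of distributions.

Convolve $W$ with a sufficiently narrow smooth probability density of
compact support. We may then assume that $W$ is smooth and nonconstant
and still satisfies \eqref{growth} and \eqref{allD}. Being superharmonic,
$W(x)$ is at least its mean over the ball with centre $x$ and radius
$1+\|x\|$. Hence
\begin{equation}\label{below}
W(x)\ge-C(1+\|x\|)^{1/2}.
\end{equation}

The vectors $t_m=(1^m,2^m,\dots,p^m)'$, $0\le m<p$, form a basis of
$\bbr^p$. We show by induction that $W$ is constant along each of them.
Assume this for $t_0,\dots,t_{m-1}$, and let $\Pi$ be the orthogonal
projection onto their orthogonal complement ($\Pi=I$ if $m=0$). Then
$\nabla^2W=\Pi\,\nabla^2W\,\Pi$. For $e_\omega=(e^{ij\omega})_{1\le j\le p}$
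we have $D_\omega={\rm Re}\,(e_\omega\bar e_\omega')\in\cT$ and
$$
\Pi e_\omega=\frac{(i\omega)^m}{m!}\,\Pi t_m+O(\omega^{m+1}).
$$
Put $D=\omega^{-2m}D_\omega$ in \eqref{allD} and let $\omega\to0$. This
gives $t_m'\nabla^2W\,t_m\le0$, so $W$ is concave on each line parallel to
$t_m$. A nonconstant concave function on a line tends to $-\infty$ at
least linearly in one direction, and \eqref{below} excludes this. The
induction is complete. Thus $W$ is constant, a contradiction.
\end{proof}

\section{Appendix}\label{sec:5}

\subsection{Proof of Lemma \ref{Le:newman}}

Let $m=\lceil J/9\rceil$ and $Q(x)=\prod_{j=0}^J(x+2^{-j})^{2m}$. This is
a nonnegative polynomial of degree $L$, positive for $x\ge0$. Put
$$
M(\omega)=Q(\sin\omega)+Q(-\sin\omega),\qquad
N(\omega)=Q(\sin\omega)-Q(-\sin\omega).
$$
Only the integral bound needs proof. With $x=|\sin\omega|$,
$$
1-\frac{N^2}{M^2}=\frac{4Q(x)Q(-x)}{(Q(x)+Q(-x))^2}
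\le4\prod_{j=0}^J\left(\frac{2^{-j}-x}{2^{-j}+x}\right)^{2m}.
$$
Each factor of the product is at most one. If $x\ge1/p$, then
$b\le x\le2b$ for some $b=2^{-j}$ with $1\le j\le J$, and
$$
\frac{(x-b)(2b-x)}{(x+b)(2b+x)}\le\frac{b^2/4}{6b^2}=\frac1{24}.
$$
For such $x$ we get
$1-N^2/M^2\le4\cdot576^{-m}\le4\cdot2^{-J}\le4/p$. The remaining
frequencies have $\nu_0$-measure $(2/\pi)\arcsin(1/p)\le1/p$, and the
integrand is at most one there. \qed

\subsection{Proof of Lemma \ref{Le:smooth}}

Since $g(Y)=(Y+g(Y)-\theta)-\xi$, the assumption gives
$P_D\|g\|^2\le4\tr D$. Hence the integrals of $\|g\|^2$, and so of
$\|g\|$, over all unit balls are bounded by one constant. It follows
that the convolutions of $g$ and $\|g\|^2$ with a nonsingular Gaussian
density are smooth and bounded together with each derivative.
Differentiating the density, we get
$\E\,\xi'g(\theta+\xi)=\dv_DP_Dg(\theta)$. Therefore
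$$
\Delta_g(\cdot,D)=P_D\|g\|^2+2\dv_DP_Dg\le0 .
$$
Applying $P_{C-D}$ gives the second of the asserted inequalities for
$P_C$. The first is Jensen's inequality. \qed

\subsection{Proof of Lemma \ref{Le:line}}

For $j\ge0$ put $\tau_j=3^jT$ and $v_j=2\cdot4^jT$, and define
$$
c_0=1,\qquad c_{j+1}=c_j(1-\tau_j/v_j)^{-1/2},\qquad
\chi_j(t)=c_je^{-t^2/(2v_j)} .
$$
The sequence $(c_j)$ is bounded, because $\tau_j/v_j=(3/4)^j/2$. For
$\tau<v$, the function $e^{-t^2/(2v)}$ is the image under $P_\tau$ of
$(1-\tau/v)^{-1/2}e^{-t^2/(2(v-\tau))}$. Hence
$d_j:=\chi_{j+1}-\chi_j=P_{\tau_j}\mu_j$, where
$$
\mu_j(t)=c_{j+1}\left[\Bigl(1-\frac{\tau_j}{v_{j+1}}\Bigr)^{-1/2}
e^{-t^2/(2(v_{j+1}-\tau_j))}-e^{-t^2/(2(v_j-\tau_j))}\right]\ge0 .
$$
In particular $d_j\ge0$, and $\int d_j\le\int\chi_{j+1}=O(2^j)$. So the
functions
$$
\rho_k=\chi_0+\sum_{j<k}3^{-j}d_j=\chi_k-\sum_{j<k}(1-3^{-j})d_j
$$
increase to a strictly positive integrable function $\rho_\infty$, which
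depends only on $T$.

By the symmetry of $P_{\tau_j}$ and the assumption on $H$ and $f$,
$$
\int d_j\dot H=\int\mu_jP_{\tau_j}\dot H
\le\frac1{\tau_j}\int\mu_jP_{\tau_j}f=\frac{3^{-j}}{T}\int d_jf .
$$
Since $f\ge0$, it follows that
$$
-\int\rho_k\dot H=-\int\chi_k\dot H+\sum_{j<k}(1-3^{-j})\int d_j\dot H
\le-\int\chi_k\dot H+\frac1T\int\rho_\infty f .
$$
Integration by parts and \eqref{ends} give
$$
\int\chi_k\dot H=c_k\int H(t)\,\frac t{v_k}\,e^{-t^2/(2v_k)}dt\to0 .
$$
Let $k\to\infty$, using dominated convergence on the left, and take
$\rho=\rho_\infty/\int\rho_\infty$. \qed

\begin{thebibliography}{99}

\bibitem{Be} Berger J. (1976) Minimax estimation of a multivariate normal
mean under arbitrary quadratic loss. J. Multivariate Anal. 6:256--264

\bibitem{BBBCG} Berger J., Bock M.E., Brown L.D., Casella G., Gleser L.
(1977) Minimax estimation of a normal mean vector for arbitrary quadratic
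loss and unknown covariance matrix. Ann. Statist. 5:763--771

\bibitem{Bl} Blyth C.R. (1951) On minimax statistical decision procedures
and their admissibility. Ann. Math. Statist. 22:22--42

\bibitem{Bo} Bock M.E. (1975) Minimax estimators of the mean of a
multivariate normal distribution. Ann. Statist. 3:209--218

\bibitem{Br71} Brown L.D. (1971) Admissible estimators, recurrent
diffusions, and insoluble boundary value problems. Ann. Math. Statist.
42:855--903

\bibitem{Br75} Brown L.D. (1975) Estimation with incompletely specified
loss functions (the case of several location parameters). J. Amer.
Statist. Assoc. 70:417--427

\bibitem{CW} Chaturvedi A., Wan A.T.K. (2000) Exact results on the
inadmissibility of the feasible generalized least squares estimator in
regression models with non-spherical disturbances. Biometrical J.
42:481--487

\bibitem{ENP} Eldan R., Nazarov F., Peres Y. (2018) How many matrices can
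be spectrally balanced simultaneously? Israel J. Math. 224:385--406

\bibitem{Gl} Gleser L.J. (1979) Minimax estimation of a normal mean vector
when the covariance matrix is unknown. Ann. Statist. 7:838--846

\bibitem{GS} Grenander U., Szeg\H o G. (1958) Toeplitz Forms and Their
Applications. University of California Press, Berkeley

\bibitem{HZ} Han Q., Zhang C.-H. (2026) Empirical Bayes for correlated
Gaussian sequence model. arXiv:2607.03596

\bibitem{Ho} H\"ormander L. (1990) The Analysis of Linear Partial
Differential Operators I, 2nd edn. Springer, Berlin

\bibitem{JS} James W., Stein C. (1961) Estimation with quadratic loss.
Proc. Fourth Berkeley Symp. Math. Statist. Probab. 1:361--379

\bibitem{KPP} Konev V., Pergamenshchikov S., Pchelintsev E. (2014)
Estimation of a regression with the pulse type noise from discrete data.
Theory Probab. Appl. 58:442--457

\bibitem{Ne} Newman D.J. (1964) Rational approximation to $|x|$. Michigan
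Math. J. 11:11--14

\bibitem{Om} Oman S.D. (1982) Contracting towards subspaces when
estimating the mean of a multivariate normal distribution. J. Multivariate
Anal. 12:270--290

\bibitem{Pc} Pchelintsev E. (2011) Improved estimation in a non-Gaussian
parametric regression. arXiv preprint, September 2011; see also
arXiv:1105.5036

\bibitem{Pi} Pinsker M.S. (1980) Optimal filtering of square-integrable
signals in Gaussian noise. Problems Inform. Transmission 16:120--133

\bibitem{St56} Stein C. (1956) Inadmissibility of the usual estimator for
the mean of a multivariate normal distribution. Proc. Third Berkeley
Symp. Math. Statist. Probab. 1:197--206

\bibitem{St81} Stein C. (1981) Estimation of the mean of a multivariate
normal distribution. Ann. Statist. 9:1135--1151

\bibitem{TH} Taniguchi M., Hirukawa J. (2005) The Stein--James estimator
for short- and long-memory Gaussian processes. Biometrika 92:737--746

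\end{thebibliography}
\end{document}
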